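# Constrained partitioning problems for arbitrary matroids: optimal approximation factors for a given sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We partition a set of numbers into bases of $k$ given matroids so that the numbers in each basis lie close together. Burkard and Yao solved this problem for complementary classes of matroids, by Greedy steps if the correct sequence of the matroids is known and by trying $k!$ sequences otherwise. We drop complementarity. For every symmetric convex loss $\varphi$ with a doubling bound, a polynomial algorithm comes within a constant factor $\gamma(\varphi)$ of the optimum for arbitrary matroids given in a correct sequence. If the matroids are equal, every sequence is correct. On complementary classes the algorithm returns the Greedy partition. Unless P = NP, the factor $\gamma(\varphi)$ cannot be improved for any such $\varphi$; this lower bound uses distinct matroids. For the variance and the absolute deviation the factor is 2. For the largest range the best factor is also 2, even for equal matroids. We further determine the structure of complementary classes and reduce the $k!$ sequences to at most $k2^k$ Greedy steps for them.

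**Keywords.** Matroid partitioning, minimum variance, balancing, approximation threshold, Greedy algorithm.

## 1. Introduction

Many objective functions for partitioning a set of numbers have an optimal solution made of consecutive blocks; see Chakravarty, Orlin and Rothblum [7] and Hwang, Sun and Yao [13]. Burkard and Yao [6] added matroid constraints. Let the elements of $E=\{e_1,\dots,e_n\}$ have costs $c(e_1)\le\dots\le c(e_n)$, and let $M_1,\dots,M_k$ be matroids on $E$. A partition $P=(S_1,\dots,S_k)$ of $E$ is *feasible* if each $S_i$ is a basis of $M_i$. We look for a feasible partition which minimizes
$$F(P)=\sum_{i=1}^k f(S_i),\qquad f(S)=\min_{u\in\mathbb R}\sum_{e\in S}\varphi(c(e)-u), \tag{1}$$
or, in the *balancing* problem (cf. Martello et al. [17]),
$$F(P)=\max_i\Big(\max_{e\in S_i}c(e)-\min_{e\in S_i}c(e)\Big). \tag{2}$$

The main result of [6, Section 4] assumes that the matroids form a *complementary class*. This means that their ranks add up to $n$, and that disjoint bases of any $k-1$ of them always leave a basis of the remaining one. An optimal partition is then found by applying the Greedy algorithm to the matroids one after another, in a suitable sequence. The method is polynomial if that sequence is known, in particular if all matroids are equal.

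For general matroids, Kawase, Kimura, Makino and Sumita [14] studied objectives formed by two of the operators sum, maximum and minimum. Bérczi, Liu, Reis and Tarnawski [4] partition a matroid into bases of nearly equal weight. Neither paper covers (1) or (2). General approximation schemes for constrained clustering, such as that of Ding and Xu [8], take time exponential in $k$.

In this paper we determine what can be achieved for (1) and (2) in polynomial time when the matroids are arbitrary and a correct sequence is given. For each loss function $\varphi$ in the sense of Definition 2.1, we find the best approximation factor $\gamma(\varphi)$, assuming P ≠ NP. For example,
$$\gamma(|t|)=\gamma(t^2)=2,\qquad \gamma(t^4)=9.06\ldots$$
The best factor for (2) is 2. One algorithm attains all these factors, and it is exact on complementary classes. It therefore extends the result of [6] for these objectives to all matroids. Its outline, centres first and assignment second, is familiar from fair clustering [2, 3]. Our contribution is the sharp analysis of a particular choice of centres, together with the matching lower bound.

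Section 2 introduces monotone partitions. Section 3 answers the question in [6] about the structure of complementary classes and speeds up the exact algorithm for them. Section 4 presents the algorithm for arbitrary matroids, and Section 5 proves the lower bounds.

## 2. Monotone partitions

The matroids are given by independence oracles and have ranks $n_i\ge1$. We assume throughout that a feasible partition exists.

**Definition 2.1** (*loss function*). A *loss function* is an even convex function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0<\varphi(t)$ for $t\ne0$ and
$$K(\varphi):=\sup_{t>0}\varphi(2t)/\varphi(t)<\infty .$$

Examples are $|t|^p$ with $p\ge1$. For every loss function, $g(x,y)=\varphi(x-y)$ is a super-additive interval function in the sense of [6]. If $\varphi(t)=t^2$ and the ranks are equal, then (1) is proportional to the sum of the variances.

A *centre* of $S$ is a minimizing $u$ in (1). For objective (2), it is the midpoint of the smallest and the largest cost in $S$.

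**Definition 2.2** (*monotone partition, correct sequence*). A feasible partition is *monotone* if its parts have centres $u_1\le\dots\le u_k$. The sequence $M_1,\dots,M_k$ is *correct* if some optimal partition is monotone.

Some rearrangement of the matroids is always correct. If the matroids are equal, every sequence is correct.

**Remark.** The balancing objective in [6] measures the largest distance from the arithmetic mean. We use the range because the former need not have an ordered optimum. If four zeros and six ones are split into two sets of five, the consecutive partition has value $4/5$ in that sense, while two copies of $\{0,0,1,1,1\}$ have value $3/5$.

For a partition $P$ and $u\in\mathbb R^k$, the *deviation* of $e\in S_i$ is $d_e=c(e)-u_i$. Put $L(P,u)=\sum_e\varphi(d_e)$ for objective (1), and $L(P,u)=2\max_e|d_e|$ for objective (2). In both cases $F(P)\le L(P,u)$, with equality if the $u_i$ are centres.

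A *sorting exchange* swaps $e_b\in S_i$ with $e_a\in S_j$, where $i<j$ and $a<b$. It increases
$$\Psi(P)=\sum_{i=1}^k\ \sum_{e_l\in S_i} i\,l$$
by $(j-i)(b-a)$. The next lemma is a standard majorization argument (see [16]).

**Lemma 2.3.** *Let $u_1\le\dots\le u_k$. A sorting exchange multiplies the vector of deviations by a doubly stochastic matrix. In particular it does not increase $L(P,u)$.*

**Proof.** The deviations $c(e_a)-u_j$ and $c(e_b)-u_i$ are replaced by $c(e_a)-u_i$ and $c(e_b)-u_j$. The new numbers lie between the old ones and have the same sum. The last assertion follows from convexity. □

## 3. Complementary classes of matroids

In this section the matroids form a complementary class. Let $P$ be feasible, $x\in S_i$, $y\in S_j$ and $i\ne j$. The definition gives at once
$$S_i-x+y\text{ is a basis of }M_i\iff S_j-y+x\text{ is a basis of }M_j. \tag{3}$$

The *Greedy partition* $G=(G_1,\dots,G_k)$ is defined as follows. The set $G_i$ is chosen by the Greedy algorithm for $M_i$ from $E\setminus(G_1\cup\dots\cup G_{i-1})$, scanning the elements by increasing index. We first restate the result of [6] in the form we need.

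**Lemma 3.1.** *Every feasible partition can be turned into $G$ by sorting exchanges which preserve feasibility. Hence $G$ is feasible, and $F(G)\le F(P)$ for every monotone $P$.*

**Proof.** Give $e_l$ the weight $l$. If $P\ne G$, then some $S_i$ is not the minimum weight basis of $M_i$ restricted to $S_i\cup\dots\cup S_k$. So $S_i$ can be improved by a single exchange with an element of a later part. By (3) this is a feasible sorting exchange. Since $\Psi$ increases, the process ends in $G$. For the inequality, apply Lemma 2.3 with the centres of $P$. □

**Proposition 3.2.** *Suppose a complementary class is given as $k_1,\dots,k_t$ copies of $t$ matroids. Without knowledge of a correct sequence, problems (1) and (2) can be solved exactly with at most $t\prod_s(k_s+1)\le k2^k$ computations of a Greedy basis and its value.*

**Proof.** For $I\subseteq\{1,\dots,k\}$, consider the sets $\bigcup_{i\in I}S_i$ arising from feasible partitions. Let $A_I$ be the unique such set which minimizes $\sum_{e_l\in A_I}2^l$.

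Take any sequence which begins with the members of $I$. No sorting exchange for this sequence increases the above sum. By Lemma 3.1 the first $|I|$ Greedy bases therefore have union $A_I$, whatever their order. If $M_i$ comes next, it receives $A_{I+i}\setminus A_I$, which is its Greedy basis in $E\setminus A_I$.

Thus the Greedy partitions correspond to the paths from $\emptyset$ to $\{1,\dots,k\}$ along arcs $I\to I+i$. Give each arc the value of its basis. A shortest path, or a bottleneck path for (2), yields an optimal partition. Finally, $A_I$ depends only on how many copies of each matroid $I$ contains, so $\prod_s(k_s+1)$ nodes with at most $t$ outgoing arcs each suffice. □

For cardinality constraints, a dynamic program with the factor $2^k$ is known; see [15].

We now show how restrictive complementarity is. A *separator* of a matroid is the ground set of a direct summand.

**Proposition 3.3.** *For a complementary class with a feasible partition, $E$ splits into common separators $Z$ of all the matroids, each of one of two kinds:*

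(i) *all restrictions $M_i|Z$ are uniform;*

(ii) *two restrictions are dual to each other, and the others have rank zero.*

*In particular, if $k\ge3$ and all matroids are equal, they are direct sums of uniform matroids.*

**Proof.** For a feasible $P$, write $x\sim y$ if $x$ and $y$ can be exchanged as in (3). The edges of this graph which meet $S_i$ form the fundamental graph of $M_i$ with respect to $S_i$. A set is a separator of a matroid exactly when no edge of its fundamental graph leaves it. Hence the components of $\sim$ are the minimal nonempty common separators, and they do not depend on $P$.

Let $x\in S_i$, $y\in S_j$ and $z\in S_l$ lie in three different parts. We claim that
$$x\sim y\ \text{ and }\ y\sim z\quad\Longrightarrow\quad x\sim z. \tag{4}$$
Exchange $y$ and $z$. The set $S_i-x+y$ is still a basis of $M_i$. So (3), applied to the new partition, shows that $S_l-z+x$ is a basis of $M_l$. This proves (4).

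Let a component $Z$ meet at least three parts. By connectivity some vertex of $Z$ has neighbours in two different parts, and (4) gives a triangle. Extend it to a maximal set $Q\subseteq Z$ in which any two elements of different parts are adjacent.

Suppose $x\notin Q$ is adjacent to $y\in Q$. By (4), $x$ is adjacent to every $z\in Q$ outside the parts of $x$ and $y$, and such a $z$ exists. Applying (4) through $z$, we see that $x$ is also adjacent to all elements of $Q$ in the part of $y$. This contradicts maximality, so $Q=Z$. Thus in every feasible partition all exchanges inside $Z$ are allowed, which gives (i).

Let $Z$ meet exactly two parts $S_i$ and $S_j$. Every basis of $M_i|Z$ is reached by single exchanges, so by (3) its complement in $Z$ is a basis of $M_j|Z$. The converse holds by symmetry, and we get (ii). If $Z$ meets only one part, it is a single element and (i) holds. □

**Example 3.4.** Two copies of the graphic matroid of $K_4$ admit a feasible partition but are not complementary. If the three cheapest edges form a star, the Greedy algorithm takes them and leaves a triangle. So without complementarity the Greedy partition need not even be feasible.

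## 4. Partitions into bases of arbitrary matroids

We begin with the constant which governs the problem.

**Definition 4.1** (*pattern*). Let $X,Y$ be real random variables with finitely many values. The pair is *centred* if, for every value $y$ of $Y$, the function $u\mapsto\mathbb E[\varphi(X-u)\mid Y=y]$ is minimized at $u=0$. A *pattern* is a centred pair in which $X$ and $Y$ have the same distribution and $X\not\equiv0$. We put
$$\gamma(\varphi)=\sup_{\text{patterns}}\frac{\mathbb E\,\varphi(X-Y)}{\mathbb E\,\varphi(X)}. \tag{5}$$

We shall often use the fact that a mixture of centred pairs is centred.

**Lemma 4.2.** *We have $\max\{2,K(\varphi)/2\}\le\gamma(\varphi)\le K(\varphi)$. Moreover $\gamma(|t|)=\gamma(t^2)=2$.*

**Proof.** The upper bound follows from $\varphi(x-y)\le\frac12\varphi(2x)+\frac12\varphi(2y)$.

For the lower bounds, let $Y$ be an independent copy of $X$. If $X=\pm t$ with equal probabilities, the ratio in (5) is $\varphi(2t)/(2\varphi(t))$. Next let $Z$ be 1 with probability $\varepsilon$ and 0 otherwise. Put $X=Z-u$, where $u$ minimizes $\mathbb E\varphi(Z-u)$. The numerator is $2\varepsilon(1-\varepsilon)\varphi(1)$ and the denominator is at most $\varepsilon\varphi(1)$. Letting $\varepsilon\to0$ gives $\gamma(\varphi)\ge2$.

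Since $K(|t|)=2$, we get $\gamma(|t|)=2$. For $t^2$, a pattern has $\mathbb E[X\mid Y]=0$, so $\mathbb E(X-Y)^2=2\,\mathbb EX^2$. □

The algorithm has two steps.

*Step 1.* Cut $1,\dots,n$ into consecutive blocks $C_1,\dots,C_k$ of sizes $n_1,\dots,n_k$. Let $v_i$ be the mean of the numbers $c(e_l)$, $l\in C_i$.

*Step 2.* Among the feasible partitions which minimize $L(\cdot,v)$, return one with the largest $\Psi$.

Feasible partitions are the common bases of two matroids on $E\times\{1,\dots,k\}$. One is the direct sum of the $M_i$. The other allows one pair $(e,i)$ for each $e$. For objective (1), Step 2 is therefore a weighted matroid intersection problem with lexicographic weights. Such a problem is solved with polynomially many oracle calls, additions and comparisons [11]. For objective (2), we try each of the $nk$ numbers $|c(e)-v_i|$ as a threshold and delete the pairs which exceed it.

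Evaluations of $\varphi$ and arithmetic operations count as single steps. For rational costs the algorithm is also polynomial in the bit model if the objective is (2), or (1) with $\varphi=|t|^p$ for a fixed integer $p$.

**Theorem 4.3.** *Let $M_1,\dots,M_k$ be arbitrary matroids with a feasible partition. Put $\gamma=\gamma(\varphi)$ for objective (1) with a loss function $\varphi$, and $\gamma=2$ for objective (2). The partition $Q$ returned by the algorithm satisfies*
$$F(Q)\le\gamma\,F(P)\qquad\text{for every monotone partition }P.$$
*In particular, $Q$ is within a factor $\gamma$ of the optimum if the sequence is correct. If the class is complementary, then $Q$ is the Greedy partition and the inequality holds with factor 1.*

**Proof.** Let $P=(S_1,\dots,S_k)$ have centres $u_1\le\dots\le u_k$ and deviations $d_e$. If we ignore the matroids, sorting exchanges turn $P$ into the partition into the blocks $C_i$. By Lemma 2.3 there is a doubly stochastic matrix $(\tau_{le})$ with
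$$c(e_l)-u_i=\sum_{e\in E}\tau_{le}\,d_e\qquad(l\in C_i). \tag{6}$$

Consider objective (1). Choose an index $i$ with probability $n_i/n$. Given $i$, make two independent choices:

- choose $e$ uniformly from $S_i$;
- choose $l$ uniformly from $C_i$, and then $e'\in E$ with probability $\tau_{le'}$.

Put $X=d_e$ and $Y=d_{e'}$. Both $e$ and $e'$ are uniform on $E$, so $X$ and $Y$ have the same distribution. Given $i$, they are independent and $u_i$ is a centre of $S_i$, so the pair is centred. Hence $(X,Y)$ is a pattern, unless $X\equiv Y\equiv0$.

By (6) we have $\mathbb E[Y\mid i]=v_i-u_i$. Conditional independence and Jensen's inequality now give
$$L(P,v)=n\,\mathbb E\varphi\big(X-\mathbb E[Y\mid i]\big)\le n\,\mathbb E\varphi(X-Y)\le\gamma\, n\,\mathbb E\varphi(X)=\gamma F(P).$$

For objective (2) we have $|d_e|\le F(P)/2$. By (6), also $|v_i-u_i|\le F(P)/2$. Thus $|c(e)-v_i|\le F(P)$ for $e\in S_i$, that is, $L(P,v)\le2F(P)$.

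In both cases $F(Q)\le L(Q,v)\le L(P,v)\le\gamma F(P)$.

Finally, let the class be complementary and suppose $Q\ne G$. Lemma 3.1 provides a feasible sorting exchange. It increases $\Psi$, and it does not increase $L(\cdot,v)$ because $v_1\le\dots\le v_k$. This contradicts Step 2. So $Q=G$, and Lemma 3.1 gives the factor 1. □

**Corollary 4.4.** *Let $M$ be any matroid whose ground set is a union of $k$ disjoint bases. For each of the following objectives, a partition into bases with at most twice the optimal value can be found in polynomial time: the sum of the variances, the sum of the absolute deviations from the medians, and the largest range.*

For other powers, the following proposition helps to evaluate (5).

**Proposition 4.5.** *For $\varphi=|t|^p$, the constant $\gamma(\varphi)$ is the supremum of $\mathbb E|X-Y|^p$ over all centred pairs with $\mathbb E|X|^p=\mathbb E|Y|^p=1$.*

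**Proof.** Every pattern can be scaled to such a pair. Conversely, take such a pair. After multiplying both variables by one independent random sign, we may assume that their distributions are symmetric.

Let $a_1,\dots,a_m$ be the nonzero values of $|X|$ and $|Y|$. For $b\in\{1,\dots,J\}^m$ put $s_b=\prod_ja_j^{b_j}$. The finite measure
$$\mu=J^{-m}\sum_b s_b^{-p}\,\mathrm{law}(s_bX,s_bY)$$
is centred. It satisfies $\int|x|^p\,d\mu=1$ and $\int|x-y|^p\,d\mu=\mathbb E|X-Y|^p$.

Now let $b$ be uniformly random. The distribution of $|x|$ under $|x|^p\mu$ is a mixture of the distributions of $s_ba_j$. Each of these is within $\ell_1$-distance $2/J$ of the distribution of $s_b$. The same holds for $y$. So the marginals $\mu_1,\mu_2$ of $\mu$, which are symmetric, satisfy
$$\sum_{t\ne0}|t|^p\,|\mu_1(t)-\mu_2(t)|\le4/J.$$

For each $t\ne0$, add the mass $(\mu_2(t)-\mu_1(t))_+$ at $(t,0)$ and the mass $(\mu_1(t)-\mu_2(t))_+$ at $(0,t)$. The marginals now agree, and by symmetry the measure is still centred. After normalization it is a pattern with ratio at least $\mathbb E|X-Y|^p/(1+4/J)$. Let $J\to\infty$. □

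**Example 4.6.** Let $s=3.974\ldots$ be the positive root of $s^4=9s^2+24s+12$. Put $a=-(3s+2)s^{-3/2}$ and $b=2s^{-1/2}$. Then
$$(x-y)^4+(ax^2+bxy+\sqrt s\,y^2)^2=(1+a^2)x^4+(2ab-4)x^3y+(1+s)y^4 .$$
A centred pair for $t^4$ has $\mathbb E[X^3\mid Y]=0$, so $\gamma(t^4)\le2+a^2+s$.

For equality, let $Y=1$ and let $X$ be distributed on the two roots of $ax^2+bx+\sqrt s$ so that $\mathbb EX^3=0$. The roots have sum $\sigma=2s/(3s+2)$ and product $-\omega$, where $\omega=s^2/(3s+2)$. This gives
$$\mathbb EX^4=\frac{\omega^3}{\sigma^2+\omega}=\frac{s^4}{9s^2+24s+12}=1.$$
By Proposition 4.5, $\gamma(t^4)=2+s+(3s+2)^2/s^3=9.06\ldots$

## 5. Lower bounds

We show that no polynomial algorithm improves the factors of Theorem 4.3. The first lemma turns a pattern into a finite list of numbers. For a set $T$ of indices, $f(T)$ and the centres of $T$ refer to the numbers $y_j$, $j\in T$.

**Lemma 5.1.** *Let $1<\rho'<\gamma(\varphi)$. There are rational numbers $0=y_1\le\dots\le y_h$ and a partition $T_1,\dots,T_m$ of $\{1,\dots,h\}$ with the following properties. Every centre of $T_i$ is smaller than every centre of $T_{i+1}$. Moreover, if $C_1,\dots,C_m$ are the consecutive blocks with $|C_i|=|T_i|$, then*
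$$\sum_{i=1}^m\frac1{|T_i|}\sum_{l\in C_i}\sum_{j\in T_i}\varphi(y_j-y_l)>\rho'\sum_{i=1}^mf(T_i)>0. \tag{7}$$

**Proof.** Take a pattern $(X,Y)$ with ratio greater than $\rho'$. Mix in the pairs $(0,Y)$, $(X,0)$ and $(0,0)$ with small equal weights. We obtain a pattern with ratio greater than $\rho'$ in which each conditional distribution of $X$ has an atom at 0. Then 0 is the unique conditional minimizer.

Let $x_1<\dots<x_m$ be the values of this pattern, and let $\mu_{ij}=\Pr(Y=x_i,X=x_j)$. For a small rational $\delta>0$, choose rational values $x'_j$ and rational probabilities $\mu'_{ij}$ within $\delta$ of these, again with equal marginals. This is possible because rational points are dense in a rational polytope.

The convex function $\sum_j\mu_{ij}\varphi(x_j-u)$ is strictly smaller at 0 than at $\pm\delta/2$. We choose the approximations so close that this remains true. Then all minimizers of $\sum_j\mu'_{ij}\varphi(x'_j-u)$ lie in $(-\delta/2,\delta/2)$.

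Let $h$ be a common denominator of the $\mu'_{ij}$. Let the $i$th list contain $h\mu'_{ij}$ copies of $x'_j+i\delta$ for each $j$. Sort all these numbers as $y_1\le\dots\le y_h$, and let $T_i$ be the set of positions of the $i$th list. The centres of $T_i$ are at distance less than $\delta/2$ from $i\delta$, so they increase strictly with $i$.

Without the shifts, the value $x'_i$ would occur exactly $|T_i|$ times in total. Hence $|y_l-x'_i|\le m\delta$ for $l\in C_i$. As $\delta\to0$, the two sums in (7), divided by $h$, tend to $\mathbb E\varphi(X-Y)$ and $\mathbb E\varphi(X)$. So (7) holds for small $\delta$. A translation makes $y_1=0$. □

Next we need a hard combinatorial problem. A *chain system* consists of a set $W$ of variables, each with a set of labels, and a list of *chains*. A chain is a sequence $w_0,\dots,w_q$ of distinct variables, together with maps from the labels of $w_{i-1}$ to the labels of $w_i$. Every variable lies in the same number $D$ of chains.

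A *selection* picks a label of $w_0$ in each chain. Through the maps, the chain then labels all its variables. Let $z_{(w,b)}$ be the fraction of the $D$ chains through $w$ which give $w$ the label $b$. Thus $\sum_g z_g=|W|$, where $g$ runs over all pairs $(w,b)$.

The proof of the next lemma uses the layering idea of Dinur, Guruswami, Khot and Regev [9].

**Lemma 5.2.** *For every $\alpha>0$ it is NP-hard to distinguish chain systems of the following two kinds:*

(Y) *some selection has all $z_g\in\{0,1\}$;*

(N) *every selection has $\sum_gz_g^2\le\alpha|W|$.*

**Proof.** We use the hardness of Label Cover [1, 18], in the biregular form obtained from [10]. An instance is a biregular bipartite multigraph with sides $U,V$ and a map $\pi_a:\Sigma_U\to\Sigma_V$ for each edge $a$. A labelling satisfies $a=uv$ if $\pi_a$ maps the label of $u$ to that of $v$. For every $\varepsilon>0$ there are fixed finite alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $\varepsilon$ of the edges can be satisfied.

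We may assume that the graph is regular, say of degree $d$. Indeed, take $|V|$ copies of each $u$ and $|U|$ copies of each $v$, and join all copies of the ends of each edge. Picking a random copy of each vertex shows that the best satisfiable fraction does not change.

Choose $q\ge1$ with $2/(q+1)\le\alpha$, and let $\varepsilon=(q+1)^{-2}$. Let $W$ be the disjoint union of the sets $V^i\times U^{q-i}$, $0\le i\le q$, with label sets $\Sigma_V^i\times\Sigma_U^{q-i}$. Each tuple of edges $a_1=u_1v_1,\dots,a_q=u_qv_q$ gives a chain with
$$w_i=(v_1,\dots,v_i,u_{i+1},\dots,u_q).$$
Its $i$th map applies $\pi_{a_i}$ to coordinate $i$ and keeps the other coordinates. Here $D=d^q$. A labelling which satisfies all edges gives (Y).

Now suppose that at most a fraction $\varepsilon$ can be satisfied, and fix a selection. Let $\beta(w)$ be a most frequent label of $w$. In a random chain, let $A$ be the number of indices $i$ for which $w_i$ receives $\beta(w_i)$.

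Consider $i<j$ and fix all edges except $a_j$. The $j$th coordinate of $\beta(w_i)$ then depends only on $u_j$, and that of $\beta(w_j)$ only on $v_j$. If both $i$ and $j$ are counted in $A$, these two labels satisfy $a_j$. This has probability at most $\varepsilon$. Since $A\le1+\binom A2$, we obtain $\mathbb EA\le2$. Therefore
$$\frac1{|W|}\sum_gz_g^2\le\frac1{|W|}\sum_w z_{(w,\beta(w))}=\frac{\mathbb EA}{q+1}\le\alpha. \qquad\square$$

**Theorem 5.3.** *Let $\varphi$ be a loss function and $1\le\rho<\gamma(\varphi)$. Unless P = NP, no polynomial algorithm finds a feasible partition within a factor $\rho$ of the optimum of (1) on all instances whose sequence is correct. This holds even if the matroids, which may differ, have equal rank and are explicitly given direct sums of rank-one matroids.*

**Proof.** The idea is to give every pair $g=(w,b)$ a group of parts whose value is a concave function of $z_g$.

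*Constants.* Choose $\rho'$ with $\rho<\rho'<\gamma(\varphi)$ and apply Lemma 5.1. For $l\in C_i$ and $0\le z\le1$ put
$$\psi_l(z,t)=(1-z)\varphi(y_l-t)+\frac z{|T_i|}\sum_{j\in T_i}\varphi(y_j-t),\qquad H(z)=\sum_{l=1}^h\min_t\psi_l(z,t).$$
The function $H$ is concave and nonnegative, with $H(0)=0$ and $H(1)=\sum_if(T_i)$. As $z\to0$, the minimizers of $\psi_l(z,\cdot)$ tend to $y_l$. Hence $H(z)/z$ tends to the left side of (7): take $t=y_l$ for an upper bound, and drop the first term of $\psi_l$ for a lower bound. So there is $z_0\in(0,1)$ with
$$H(z)\ge\rho'zH(1)\qquad(0\le z\le z_0). \tag{8}$$
With $\kappa=H(z_0)-z_0H(1)>0$, concavity gives
$$H(z)\ge zH(1)+\kappa\min\{z,1-z\}\qquad(0\le z\le1). \tag{9}$$

Choose $\sigma\in(0,1)$ smaller than half of every gap between distinct numbers $y_l$, and smaller than half of every gap between the sets of centres of $T_i$ and $T_{i+1}$. Then choose $\alpha>0$ and $\theta\in(0,\kappa)$ so small that
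$$\rho'(1-\alpha/z_0)H(1)>\rho\,(H(1)+\theta) \tag{10}$$
and the following condition holds:

(∗) For all $l$ and $z\in\{0,1\}$, the function $\psi_l(z,\cdot)$ exceeds its minimum by more than $\theta$ at the two points at distance $\sigma$ from its interval of minimizers.

Let $N=\prod_i|T_i|$. Form a digraph on $\{1,\dots,h\}$ with $N/|T_i|$ arcs from $j$ to $l$ whenever $j\in T_i$ and $l\in C_i$. All in-degrees and out-degrees equal $N$. Decompose the arcs into loops and $\lambda$ simple directed cycles of length at least two. By (7), $\lambda\ge1$. Finally fix an integer $\Lambda\ge y_h+2$. All these data depend only on $\varphi$ and $\rho$.

*Matroids from slots.* Each part of the partition will own some *slots*. Each element will be *admissible* for certain slots, no two of which belong to the same part. In the matroid of a part, the elements admissible for one of its slots form a rank-one summand, and all other elements are loops. Feasible partitions are then the perfect matchings of elements to admissible slots.

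*Construction.* Take a chain system from Lemma 5.2. Number the pairs $g=(w,b)$ as $1,\dots,\nu$, and create parts $(g,1),\dots,(g,h)$ for each $g$. An *auxiliary* slot is one which belongs to a new part of its own. Let $R$ be a positive integer, to be fixed below.

For every chain, and every $g=(w,b)$ with $w$ in that chain, we build a *track*. This is a directed path of slots, made by concatenating one segment for each of the $\lambda$ cycles. The segment of the cycle $(j_1,\dots,j_s)$ consists of the following slots, in this order:

- an auxiliary slot;
- $sR$ slots belonging to $(g,j_1),\dots,(g,j_s),(g,j_1),\dots$ in periodic order;
- a closing slot belonging to $(g,j_1)$.

Each of these slots comes with its *own* element. For auxiliary and closing slots this element has cost 0. For any other slot of $(g,j)$ it has cost $g\Lambda+y_j$. For each loop at $j$, the track also gets $R$ isolated slots of $(g,j)$, with own elements of cost $g\Lambda+y_j$.

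Within a chain, join the end of the track of $(w_{i-1},b)$ to the start of the track of $(w_i,b')$, where $b'$ is the image of $b$. Join the ends of the tracks of $w_q$ to a new auxiliary slot, the *root*, which has no own element. Every own element is admissible for its slot and for the successor of that slot, if there is one. The chain has one more element of cost 0, the *token*, which is admissible for the first slots of the tracks of $w_0$.

*Feasible partitions.* In a perfect matching, the token enters a track of $w_0$. This forces every own element on the path from there to the root to move one slot forward. No other element can move, since it would start a second run of moves which ends in an occupied slot of this path. So feasible partitions correspond to selections. Call the tracks on these paths *active*. A fraction $z_g$ of the $D$ tracks of $g$ is active.

Let $l\in C_i$. An inactive track of $g$ gives the part $(g,l)$ exactly $NR$ elements of cost $g\Lambda+y_l$. An active track gives it $NR/|T_i|$ elements of cost $g\Lambda+y_j$ for each $j\in T_i$. In either state, each segment gives its part $(g,j_1)$ exactly one element of cost 0. Auxiliary slots always hold elements of cost 0.

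Add isolated slots with own elements of cost 0 until every part $(g,l)$ holds exactly $\lambda D$ zeros and every auxiliary part has size $D(NR+\lambda)$. All ranks are now equal.

The loss of the part $(g,l)$ about the point $u=g\Lambda+t$ is
$$DNR\Big(\psi_l(z_g,t)+\frac{\lambda\,\varphi(u)}{NR}\Big). \tag{11}$$
Choose $R$ so that
$$\nu h\lambda\,\varphi((\nu+1)\Lambda)/(NR)\le\theta/D.$$
Since $K(\varphi)<\infty$, the function $\varphi$ has polynomial growth. So $R$ and the whole instance have polynomial size. From (11), every feasible $P$ satisfies
$$\sum_gH(z_g)\le\frac{F(P)}{DNR}\le\sum_gH(z_g)+\frac\theta D. \tag{12}$$
As the sequence we take the auxiliary parts first, and then the parts $(g,l)$ in lexicographic order.

*In case (Y) the sequence is correct.* By (12) the optimum is at most $DNR\,(|W|H(1)+\theta/D)$. If some $z_g$ is not 0 or 1, then (9) gives $\sum_gH(z_g)\ge|W|H(1)+\kappa/D$. Since $\theta<\kappa$, an optimal partition has all $z_g\in\{0,1\}$.

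Take the smallest centre of each of its parts. Auxiliary parts have centre 0. For $-1\le t\le y_h+1$, the second term in the bracket of (11) lies in $[0,\theta]$. By (∗) and convexity, the centre of $(g,l)$ is therefore $g\Lambda+t$, with $t$ within $\sigma$ of a minimizer of $\psi_l(z_g,\cdot)$. In particular these centres are positive and increase with $g$.

Now fix $g$. If $z_g=0$, parts with different values $y_l$ have their centres in the right order, by the choice of $\sigma$. If $z_g=1$, the same holds for parts whose indices $l$ lie in different blocks $C_i$. In the remaining cases the two parts have the same multiset of costs, and hence the same centre. So the optimal partition is monotone.

*Distinguishing the cases.* Suppose a selection has $\sum_gz_g^2\le\alpha|W|$. Then the numbers $z_g>z_0$ add up to at most $\alpha|W|/z_0$. By (8), (10) and (12), its partition satisfies
$$\frac{F(P)}{DNR}\ge\rho'(1-\alpha/z_0)H(1)|W|>\rho\,(|W|H(1)+\theta).$$
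In case (Y), an algorithm with factor $\rho$ must therefore return a selection with $\sum_gz_g^2>\alpha|W|$. In case (N) no such selection exists. Running the algorithm for its polynomial time bound and inspecting the output distinguishes the two cases. □

For the balancing problem the lower bound holds with equal matroids. Cycles with parallel edges were used for a different objective in [14].

**Theorem 5.4.** *For objective (2), no factor below 2 is attainable in polynomial time unless P = NP. This holds even if all $M_i$ equal one graphic matroid.*

**Proof.** The following form of one-in-three satisfiability is NP-complete [12]. Given triples from $\{1,\dots,m\}$, declare some variables true so that every triple contains exactly one true variable. We construct an instance with integer costs whose optimum is at most 1 exactly when this is possible.

Let $k=3m+3$. Define the intervals $J_1=[0,1]$ and $J_{k-1}=J_k=[2m+1,2m+2]$, and
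$$J_{3t-1}=[2t-1,2t],\qquad J_{3t}=\{2t\},\qquad J_{3t+1}=[2t,2t+1]\qquad(1\le t\le m).$$
A *bundle* is a set of parallel edges. The graph has the following blocks, glued at one vertex.

- There are two bundles of $k$ edges. Their costs are the left endpoints and the right endpoints of the $J_i$, respectively.
- For each triple there is a 4-cycle whose sides are bundles. The *special* side has three edges, of costs $0$, $2m+2$ and $2m+2$. Each variable $t$ of the triple has a side with $k-1$ edges. Its $i$th edge costs $\min(J_i\cap J_{i+1})$, except that edge $3t-1$ costs $2t-1$ and edge $3t$ costs $2t+1$.

In each bundle the costs are nondecreasing. A spanning tree takes one edge from each of the first two bundles, and one edge from each of three sides of every cycle. Partitions into $k$ spanning trees exist, because in each cycle the three trees with a special edge can omit one variable side each.

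Suppose such a partition has value at most 1. Enclose the costs of the $i$th tree in a unit interval $I_i$ with integer ends, and number the trees so that these intervals are nondecreasing. Parallel edges can be swapped freely. By Lemma 2.3, applied to the midpoints of the $I_i$, we may assume that every bundle is distributed over its trees in increasing order.

The first two bundles give $I_i\supseteq J_i$. This fixes all intervals except the $I_{3t}$, each of which is $[2t-1,2t]$ or $[2t,2t+1]$. Call $t$ true in the first case.

In each cycle the special edges must lie in trees $1$, $k-1$ and $k$. These three trees omit the three variable sides, one each. If tree 1 omits the side of $t$, then edge $3t-1$ of that side lies in tree $3t$, so $t$ is true. Otherwise edge $3t$ lies in tree $3t$, so $t$ is false. Thus every triple has exactly one true variable.

Conversely, take such an assignment and the corresponding intervals $I_i$. Distribute the first two bundles in order, and put the special edges into trees $1$, $k-1$ and $k$. On the true side of a cycle, put edge $i$ into tree $i+1$. On the two false sides, put edge $i$ into tree $i$ for $i\le k-2$, and put their last edges into trees $k-1$ and $k$, one each. We obtain spanning trees, and the costs of the $i$th tree lie in $I_i$. □

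**Remark.** Some information about the sequence is needed for any finite factor (cf. [5]). Take a 3-Partition instance $a_1,\dots,a_{3m}$ with target sum $B$; this problem is strongly NP-complete [12]. Use uniform matroids of ranks $a_i$, and $B$ elements of each of the costs $1,\dots,m$. The optimum of (1) or (2) is zero exactly when the instance is solvable.

## 6. Conclusion

The complementary classes of [6] are built from uniform matroids and dual pairs only. For arbitrary matroids in a correct sequence, block means followed by matroid intersection give the factor $\gamma(\varphi)$ for (1) and the factor 2 for (2). Both factors are best possible unless P = NP, and the method is exact on complementary classes.

Two questions remain open. First, the instances of Theorem 5.3 use distinct matroids. For equal matroids we have determined the best factor only for the balancing problem, and an approximation scheme for the variance is not excluded. Second, our factors concern losses which depend only on the difference between cost and centre. It would be interesting to find the best factors for the other super-additive interval functions of [6].

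## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

[2] S.K. Bera, D. Chakrabarty, N. Flores and M. Negahbani, Fair algorithms for clustering, in: Advances in Neural Information Processing Systems 32 (2019).

[3] I.O. Bercea, M. Groß, S. Khuller, A. Kumar, C. Rösner, D.R. Schmidt and M. Schmidt, On the cost of essentially fair clusterings, arXiv:1811.10319 (2018).

[4] K. Bérczi, S. Liu, V. Reis and J. Tarnawski, Weighted equitability and matroid-constrained discrepancy, arXiv:2608.13983 (2026).

[5] A. Bertoni, M. Goldwurm, J. Lin and F. Saccà, Size constrained distance clustering: separation properties and some complexity results, Fund. Inform. 115 (2012) 125–139.

[6] R.E. Burkard and E.-Y. Yao, Constrained partitioning problems, Discrete Appl. Math. 28 (1990) 21–34.

[7] A.K. Chakravarty, J.B. Orlin and U.G. Rothblum, A partitioning problem with additive objective with an application to optimal inventory groupings for joint replenishment, Oper. Res. 30 (1982) 1018–1022.

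[8] H. Ding and J. Xu, A unified framework for clustering constrained data without locality property, in: Proc. 26th ACM-SIAM Symposium on Discrete Algorithms (2015).

[9] I. Dinur, V. Guruswami, S. Khot and O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM J. Comput. 34 (2005) 1129–1146.

[10] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998) 634–652.

[11] A. Frank, A weighted matroid intersection algorithm, J. Algorithms 2 (1981) 328–336.

[12] M.R. Garey and D.S. Johnson, Computers and Intractability (Freeman, San Francisco, 1979).

[13] F.K. Hwang, J. Sun and E.Y. Yao, Optimal set partitioning, SIAM J. Algebraic Discrete Methods 6 (1985) 163–170.

[14] Y. Kawase, K. Kimura, K. Makino and H. Sumita, Optimal matroid partitioning problems, arXiv:1710.00950 (2017).

[15] A.A. Kurochkina and A.A. Kurochkin, On the m-clustering problem on the line, CEUR Workshop Proceedings 1623 (2016).

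[16] A.W. Marshall and I. Olkin, Inequalities: Theory of Majorization and Its Applications (Academic Press, New York, 1979).

[17] S. Martello, W.R. Pulleyblank, P. Toth and D. de Werra, Balanced optimization problems, Oper. Res. Lett. 3 (1984) 275–278.

[18] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.
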